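\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\bmdefine{\bA}{A}\bmdefine{\bB}{B}\bmdefine{\bC}{C}\bmdefine{\bD}{D}
\bmdefine{\bE}{E}\bmdefine{\bF}{F}\bmdefine{\bG}{G}\bmdefine{\bH}{H}
\bmdefine{\bI}{I}\bmdefine{\bM}{M}\bmdefine{\bP}{P}\bmdefine{\bR}{R}
\bmdefine{\bU}{U}\bmdefine{\bW}{W}\bmdefine{\bX}{X}\bmdefine{\bY}{Y}
\bmdefine{\bb}{b}\bmdefine{\be}{e}\bmdefine{\bs}{s}\bmdefine{\bu}{u}
\bmdefine{\bv}{v}\bmdefine{\bw}{w}\bmdefine{\bx}{x}\bmdefine{\by}{y}
\bmdefine{\bz}{z}\bmdefine{\bxi}{\xi}\bmdefine{\bzeta}{\zeta}
\bmdefine{\bGamma}{\Gamma}\bmdefine{\bDelta}{\Delta}
\bmdefine{\bLambda}{\Lambda}\bmdefine{\bSigma}{\Sigma}
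\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sT}{{\mathsf{T}}}
\newcommand{\sF}{{\mathsf{F}}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\tB}{\widetilde{\bB}}
\newcommand{\tU}{\widetilde{\bU}}
\newcommand{\tu}{\widetilde{\bu}}
\newcommand{\hB}{\widehat{\cB}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\allowdisplaybreaks

\title{A Short Proof of the Eavesdropping Guarantee\\
for Secret Block Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the finite-snapshot guarantee of Ferreira Da Costa,
Li, and Mitra, which bounds the number of transmissions after which an
eavesdropper learns a secret block structure by spectral clustering. The
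channel output is conditioned on the set of active blocks, which makes it
Gaussian. Its fourth-order moments then follow from the law of total
covariance, and their fluctuations are controlled by one application of the
Schur product theorem. Neither a matrix concentration inequality nor the
Davis--Kahan theorem is needed, and only three of the seven original coherence
conditions are used. The original snapshot threshold and the failure
probability $C/L$ for $L$ snapshots are obtained with an explicit $C$, once two
misprints are corrected: a dropped logarithm and a factor of two in a noise
term. Counterexamples show that the statement is false if either misprint is
kept.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{hysical} layer security seeks privacy in an asymmetry between
a legitimate receiver and an eavesdropper~\cite{bloch}. Knowledge of a signal
model is one such asymmetry, since block-sparse vectors can be decoded from
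fewer measurements when the blocks are known~\cite{baraniuk}. Ferreira Da Costa
and Mitra~\cite{FM} proposed to use the partition into blocks as a secret key,
and observed that a reused key leaks through the fourth-order moments of the
channel output. Ferreira Da Costa, Li, and Mitra~\cite{FLM} built a spectral
attack on this observation. Their main result~\cite[Proposition~9]{FLM} gives a
number of snapshots after which the attack returns the key exactly.

The proof in~\cite{FLM}, the only one we know of, has four stages. The
covariance of the squared observations is expanded index by index. Each of its
terms is bounded in spectral norm under a list of coherence conditions. The
matrix Bernstein inequality is then applied to the sample covariance, and the
Davis--Kahan theorem~\cite{DK} to its eigenvectors. In a related model with one
active block per sample and independently redrawn sensing matrices, Ramesh,
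Murthy, and Tyagi~\cite{RMT} cluster the same squared observations. Their
analysis also combines matrix concentration with the Davis--Kahan theorem.

Our argument borrows from three other lines of work. Treating the support as a
vector of Gaussian variances, on which the output covariance depends linearly,
is standard in covariance matching and sparse Bayesian learning
(see \emph{e.g.}~\cite{KM}). Controlling eigenvectors row by row through the
eigenvalue equation is the starting point of entrywise perturbation
theory~\cite{CTP,AFWZ}. Finally, our scalar tail bound rests on the
self-normalized inequality of Bercu and Touati~\cite{BT}, whose short proof is
included.

\subsection{Communication Model}

The key is a partition $\cB$ of $\{1,\dots,n\}$ into $r\geq2$ blocks of length
$d\geq2$, so that $n=rd\geq 4$. In a message $\bx\in\bbR^n$ sent by Alice, each
block is active independently with probability $p\in(0,\frac12]$. Entries in
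active blocks are independent standard Gaussians, and the others are zero. Eve
collects $L$ independent copies $\by_1,\dots,\by_L$ of
\begin{equation}
  \by=\bA\bx+\bw,\qquad \bw\sim\cN(\bm0,\sigma^2\bI_m),
\end{equation}
where $\bA\in\bbR^{m\times n}$ is fixed, $m<n$, and $\bw$ is independent of
$\bx$. She knows $\bA$, $p$, $r$, and $\sigma$, and wants to find $\cB$. The
redundancy parameter is $\beta=\frac{m}{np}$.

\subsection{Contributions and Paper Organization}

Section~\ref{sec:attack} leads to Theorem~\ref{thm:main}, which
is~\cite[Proposition~9]{FLM} with fewer hypotheses and an explicit constant. No
result of~\cite{FLM} is used. The main simplification is to study the squared
observations \emph{after} the linear inversion performed by the attack. The
inverted vector is the centered indicator of the active entries plus a noise
term, and a single matrix inequality,~\eqref{eq:schur}, bounds the covariance
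of that noise. Because our clustering criterion tolerates entrywise errors, the
rest of the analysis is scalar.

The statement printed in~\cite{FLM} is false as it stands, and we make two
corrections to it.
\begin{enumerate}
\item The margin $\delta$ in~\eqref{eq:delta} contains a factor $\log(n)$.
In~\cite{FLM}, this factor is present in the estimate from which $\delta$ is
derived, but is missing from the definition of $\delta$.
\item In the offset~\eqref{eq:C} that the attack subtracts, the signal--noise
cross term has coefficient $4p\sigma^2$, where \cite[Eq.~(11)]{FLM} prints
$2p\sigma^2$.
\end{enumerate}
Section~\ref{sec:examples}, which is independent of the proof, shows that
neither misprint can be kept. It also shows that the constant $C$, left
unspecified in~\cite{FLM}, cannot be universal. Section~\ref{sec:conclusion}
concludes. The single-snapshot statements of~\cite{FLM}, which are drawn from
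the compressed sensing literature, are not treated here.

\subsection{Notations}

The spectral, Frobenius, and entrywise maximum norms are $\norm{\cdot}_2$,
$\norm{\cdot}_\sF$, and $\norm{\cdot}_{\max}$. The symbols $\odot$ and $\otimes$
stand for the Hadamard and Kronecker products, $\bX^{\odot2}=\bX\odot\bX$, and
$\preceq$ is the positive semi-definite order. The Schur product
theorem~\cite{HJ} states that $\bX\odot\bY\succeq\bm0$ whenever
$\bX,\bY\succeq\bm0$. The vector $\diag(\bX)$ lists the diagonal of $\bX$, and
$\Diag(\bs)$ is the diagonal matrix with diagonal $\bs$. We write $\be_j$ for
the canonical basis vectors and $\bm1$ for the all-one vector. The relation
$i\sim_\cB j$ means that $i$ and $j$ share a block of $\cB$, and
$\bB\in\{0,1\}^{n\times n}$ is its indicator matrix. Thus $\bB^2=d\bB$, and
$\bB$ has rank $r$.

\section{Eavesdropping via Conditional Moments}\label{sec:attack}

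\subsection{Moments of the Squared Observations}

Following~\cite{FLM}, set $\bM=\bA^\sT\bA$, $\bP=\bM^{\odot2}$,
$\bz=(\bA^\sT\by)^{\odot2}$, and
\begin{equation}\label{eq:E}
  \bE_\cB(i,j)=\sum_{k\sim_\cB k',\;k\neq k'}
  m_{i,k}m_{i,k'}m_{j,k}m_{j,k'},
\end{equation}
where the sum is over ordered pairs. The following formula is proved in
Appendix~\ref{app:cov}.

\begin{proposition}[Moments]\label{prop:cov}
The vector $\bz$ has mean
$\overline{\bz}=p\diag(\bM^2)+\sigma^2\diag(\bM)$ and covariance
\begin{equation}\label{eq:cov}
  \bSigma_\bz=p(1-p)\left(\bP\bB\bP+2\bE_\cB\right)+\bC,
\end{equation}
where
\begin{equation}\label{eq:C}
  \bC=2p(1-p)\bP^2+2\left(p\bM^2+\sigma^2\bM\right)^{\odot2}.
\end{equation}
\end{proposition}

To compare with~\cite{FLM}, note that the matrices $\bF$ and $\bG$ defined there
equal $(\bM^2)^{\odot2}-\bP^2$ and $\bP-(\bA^{\odot2})^\sT\bA^{\odot2}$,
respectively. Expanding the square shows that~\eqref{eq:C} is the matrix
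of~\cite[Eq.~(11)]{FLM} plus $2p\sigma^2\bM^2\odot\bM$.

\subsection{The Spectral Attack}

Algorithm~\ref{alg} restates Algorithms~1 and~2 of~\cite{FLM}, with $\bC$ given
by~\eqref{eq:C}. It solves~\eqref{eq:cov} approximately for $\bB$, using a
scalar $\gamma$ to offset the unknown matrix $\bE_\cB$. In~\cite{FLM}, the
algorithm has $\gamma=\frac{2(d-1)}{m}+\frac{(n-2)(d-1)}{m^2}$, the coherence
condition has the same expression with $m^2$ in place of $m$, and the analysis
treats the two as one number. We also use one number in both places. It may be
any real number.

\begin{algorithm}[t]
\caption{The spectral attack of~\cite{FLM}}\label{alg}
\begin{algorithmic}[1]
\State $\bz_\ell\gets(\bA^\sT\by_\ell)^{\odot2}$ for $\ell=1,\dots,L$
\State $\widehat{\bSigma}_\bz\gets\frac1L\sum_{\ell}
  (\bz_\ell-\overline{\bz})(\bz_\ell-\overline{\bz})^\sT$
\State $\tB\gets\frac{1}{p(1-p)}\bP^{-1}
  (\widehat{\bSigma}_\bz-\bC-2p\gamma\bI_n)\bP^{-1}$
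\State $\tU\gets$ the $r$ leading orthonormal eigenvectors of $\tB$
\For{$j=1,\dots,n$}
  \State $\tu_j\gets\tU^\sT\be_j$
  \If{a centroid is at distance $<\frac{1}{\sqrt{2d}}$ from $\tu_j$}
    \State add $j$ to the cluster with the nearest centroid
    \State reset that centroid to the mean of the cluster's $\tu_i$
  \Else
    \State open a cluster $\{j\}$ with centroid $\tu_j$
  \EndIf
\EndFor
\State \Return the partition $\hB$ into clusters
\end{algorithmic}
\end{algorithm}

\subsection{A Columnwise Condition for Exact Clustering}

The criterion in~\cite[Proposition~5]{FLM} asks for a perturbation of spectral
norm below $\sqrt{2d}/8$. That accuracy is needed only column by column.

\begin{proposition}[Exact clustering]\label{prop:cluster}
Let $\tB=\bB+\bDelta$ be symmetric, with
\begin{equation}\label{eq:criterion}
  \norm{\bDelta}_2\leq\frac d8,\qquad
  \max_j\norm{\bDelta\be_j}_2\leq\frac{\sqrt{2d}}{8}.
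\end{equation}
Then Algorithm~\ref{alg}, run from its fourth line, returns $\hB=\cB$.
\end{proposition}

\begin{proof}
By Weyl's inequality~\cite{HJ}, the ordered eigenvalues move by at most
$\norm{\bDelta}_2$. Hence the $r$ leading eigenvalues of $\tB$ are at least
$\frac{7d}{8}$, and the others lie in $[-\frac d8,\frac d8]$. Collect the
leading ones in a diagonal matrix $\bLambda$, and let
$\bR=\tU\bLambda^{-1}\tU^\sT$. Then $\bR\tB=\tU\tU^\sT$ and
$\norm{\bR}_2\leq\frac{8}{7d}$.

The matrix $d\bR-\bI_n$ multiplies an eigenvector of $\tB$ with eigenvalue
$\lambda$ by $(d-\lambda)/\lambda$ if $\lambda$ is leading, and by $-1$
otherwise. In both cases the multiplier has modulus at most
$\frac{8}{7d}|d-\lambda|$. The vector $\bb_j=\bB\be_j$ has norm $\sqrt d$ and
satisfies $(d\bI_n-\tB)\bb_j=-\bDelta\bb_j$, so
\[
  \norm{(d\bR-\bI_n)\bb_j}_2\leq\frac{8}{7d}\norm{\bDelta\bb_j}_2
  \leq\frac{\sqrt d}{7}.
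\]
Since $\tU\tu_j=\bR\tB\be_j=\bR\bb_j+\bR\bDelta\be_j$, we get
\[
  \norm{\tU\tu_j-\bb_j/d}_2\leq\frac{1+\sqrt2}{7\sqrt d}<\frac\rho2,
  \qquad\rho=\frac1{\sqrt{2d}}.
\]
The points $\bb_j/d$ coincide within a block and are $2\rho$ apart across
blocks. Thus, up to the linear isometry $\tU$, the vectors $\tu_j$ of each block
lie in an open ball of radius $\rho/2$, and so do their averages. Two points in
the same ball are less than $\rho$ apart, and two points in different balls are
more than $\rho$ apart. By induction, each index joins the cluster of its own
block if that cluster exists, and opens a new one otherwise.
\end{proof}

\subsection{Vulnerability with Exact Moments}

We retain three of the seven conditions that define a $(\mu,\nu)$-coherent
matrix in~\cite[Definition~6]{FLM}.

\begin{definition}[Weak coherence]\label{def:coh}
Let $\mu,\nu>0$, and put $\eta=\max\{\frac1{m^2},\frac n{m^4}\}$ and
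$\varepsilon=\eta d\sqrt n\log(n)\mu^8$. The matrix $\bA$ is \emph{weakly
$(\mu,\nu)$-coherent} if
\begin{subequations}
\begin{align}
  \norm{\bA}_2&\leq\mu\sqrt{n/m},\label{eq:cohA}\\
  \lambda_{\min}(\bP)&\geq\nu^{-1},\label{eq:cohP}\\
  \norm{\bE_{\cB'}-\gamma\bI_n}_2&\leq\varepsilon,\label{eq:cohE}
\end{align}
\end{subequations}
the last for every partition $\cB'$ with maximal block length $d$.
\end{definition}

The margin left for the sampling error is measured by
\begin{equation}\label{eq:delta}
  \delta=\frac{\sqrt2}{16}\nu^{-2}\mu^{-8}-2\eta\sqrt{nd}\log(n),
\end{equation}
or equivalently by
$\theta=\nu^2\mu^8\delta=\frac{\sqrt2}{16}-\frac{2\nu^2\varepsilon}{\sqrt d}$.

\begin{corollary}[Bias]\label{cor:bias}
If $\bA$ is weakly $(\mu,\nu)$-coherent, then
\[
  \norm{\rE[\tB]-\bB}_2\leq4\nu^2\varepsilon
  =\sqrt d\Big(\frac{\sqrt2}{8}-2\theta\Big).
\]
\end{corollary}

\begin{proof}
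Proposition~\ref{prop:cov} gives
\begin{equation}\label{eq:mean}
  \rE[\tB]=\bB+\frac{2}{1-p}\bP^{-1}
  \big((1-p)\bE_\cB-\gamma\bI_n\big)\bP^{-1}.
\end{equation}
Obtain $\cB'$ from $\cB$ by breaking the first block into singletons, and
$\cB''$ by breaking all the other blocks instead. Then
$\bE_\cB=\bE_{\cB'}+\bE_{\cB''}$. Hence $(1-p)\bE_\cB$ is the convex combination
of $\bE_\cB$, $\bE_{\cB'}$, and $\bE_{\cB''}$ with weights $1-2p$, $p$, and $p$.
By~\eqref{eq:cohE} it lies within $\varepsilon$ of $\gamma\bI_n$,
and~\eqref{eq:cohP} completes the proof.
\end{proof}

In particular, if $\delta\geq0$, then $\rE[\tB]$ satisfies the hypotheses of
Proposition~\ref{prop:cluster}, and the exact covariance reveals the key.

\subsection{Recovery from Finitely Many Snapshots}

\begin{theorem}[Finite-snapshot guarantee]\label{thm:main}
Let $\bA$ be weakly $(\mu,\nu)$-coherent, and let $\delta>0$. If $L\geq2$
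satisfies
\begin{multline}\label{eq:L}
  \frac{\sqrt L}{\log(L)}\geq\delta^{-1}\frac{n^2}{m^2}\log^2(n)\sqrt d\\
  \cdot\left(1+\frac{2}{7\log(n)}\frac{\sigma^2}{\mu^2}
  +\frac{4\beta n}{7m\log(n)}\frac{\sigma^4}{\mu^4}\right),
\end{multline}
then Algorithm~\ref{alg} returns $\hB=\cB$ with probability greater than
$1-C/L$, where
\begin{equation}\label{eq:const}
  C=1+2\exp\left(\frac{2^{21}r^3}{p^2\sqrt n}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constant $C$ is bounded in terms of
$r$ and $p$ alone, uniformly in the channel, its dimensions, and the noise
level. Moreover, $C<7$ as soon as $\sqrt n\geq2^{21}r^3/p^2$. By comparison, the
probability bound used in~\cite{FLM} carries a prefactor $2n$ and an unspecified
constant that bounds the snapshots. We have not tried to optimize numerical
values.

\section{Necessity of the Corrections}\label{sec:examples}

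The channels below satisfy $m\geq n/2$, $\norm{\bM}_2\leq2$, and
$\lambda_{\min}(\bP)\geq\frac14$. We first check that, for large $n$, such
channels meet all seven conditions of~\cite{FLM} with either printed value of
$\gamma$.

Let $\bD_q$ be the coordinate projections onto the blocks of any partition
$\cB'$. By~\eqref{eq:E} and the Schur product theorem,
\begin{equation}\label{eq:Eblocks}
  \bm0\preceq\bP^2+\bE_{\cB'}=\sum_q(\bM\bD_q\bM)^{\odot2}
  \preceq(\bM^2)^{\odot2}.
\end{equation}
As $\norm{\bX\odot\bY}_2\leq\norm{\bX}_2\norm{\bY}_2$, it follows that
$\norm{\bE_{\cB'}}_2\leq16$. Also $0\leq\gamma\leq8d/n\leq4$. Take $\nu=4$, and
choose $\mu$ so that $\varepsilon=20$. Then~\eqref{eq:cohP}
and~\eqref{eq:cohE} hold, and $\mu^8\geq10\sqrt n/\log(n)\to\infty$. The other
five conditions bound $\norm{\bA}_2$, $\norm{\bA}_{\max}$, $\norm{\bM}_{\max}$,
$\norm{\bF}_2$, and $\norm{\bG}_2$ by a positive power of $\mu$ times a factor
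of at least one. These norms stay bounded, so the conditions hold for large $n$.
With these parameters,
\begin{equation}\label{eq:exdelta}
  \mu^8\delta=\frac{\sqrt2}{256}-\frac{40}{\sqrt d}.
\end{equation}

\subsection{The Logarithm in the Margin}

Let $d=3$, $\sigma=0$, and $\bA=\bI_r\otimes\bA_0$, where
\[
  \bA_0=\begin{pmatrix}1/\sqrt2&1&0\\1/\sqrt2&0&1\end{pmatrix}.
\]
Here $\norm{\bM}_2=2$ and $\lambda_{\min}(\bP)=1-1/\sqrt2$. Let $\cB$ consist of
consecutive triples. Omitting the logarithm from~\eqref{eq:delta} divides the
last term of~\eqref{eq:exdelta} by $\log(n)$, so the printed margin is positive
for large $r$.

The diagonal blocks of $\bP$ and $\bE_\cB$ are
\[
  \bP_0=\begin{pmatrix}1&\frac12&\frac12\\[1pt]\frac12&1&0\\[1pt]
  \frac12&0&1\end{pmatrix},\qquad
  \bE_0=\begin{pmatrix}\frac52&1&1\\1&1&0\\1&0&1\end{pmatrix}.
\]
By~\eqref{eq:mean}, $\rE[\tB]=\bI_r\otimes\bH_r$. As $r\to\infty$, we have
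$\gamma\to0$ and
\[
  \bH_r\to\bm1\bm1^\sT+2\bP_0^{-1}\bE_0\bP_0^{-1}
  =\begin{pmatrix}9&-1&-1\\-1&3&1\\-1&1&3\end{pmatrix}.
\]
The limit has eigenvalues $2$ and $(13\pm\sqrt{33})/2$. Its leading unit
eigenvector is proportional to $(1,-c,-c)$ with $c=(\sqrt{33}-5)/4$, so its
first two entries differ by more than $1$. Fix $r$ large enough that $\bH_r$
also has a simple leading eigenvalue with this property. As $L\to\infty$,
$\tB\to\rE[\tB]$ almost surely, so eventually
$\norm{\tu_1-\tu_2}_2>1>1/\sqrt6$. The algorithm then separates the indices $1$
and $2$. Its failure probability tends to one, which excludes any bound $C/L$.

\subsection{The Coefficient of the Noise Term}\label{ssec:noise}

Let $r=2$, and let the rows of $\bA$ be an orthonormal basis of $\ker\bB$, so
that $\bM=\bM^2=\bI_n-\bB/d$. Fix $d$ large enough that $\bA$ is coherent
and~\eqref{eq:exdelta} is positive. The matrix $\bP$ acts as $1-1/d$ on the
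range of $\bB$ and as $1-2/d$ on its kernel, and $\bE_\cB=\bP-\bP^2$
by~\eqref{eq:Eblocks}. Hence the right-hand side of~\eqref{eq:mean}, which does
not depend on $\sigma$, is scalar on each of these two subspaces.

Using the printed coefficient $2p\sigma^2$ adds
$\frac{2\sigma^2}{1-p}\bP^{-1}$ to $\rE[\tB]$. For a large fixed $\sigma$, the
leading eigenspace of $\rE[\tB]$ is therefore $\ker\bB$, and $\bB\tU\to\bm0$
almost surely as $L\to\infty$. On the other hand, each insertion into a cluster
raises its sum of squared distances to the centroid by less than $\frac1{2d}$.
Thus $\hB=\cB$ would imply
\[
  2=\norm{\tU}_\sF^2<1+d^{-2}\norm{\bB\tU}_\sF^2.
\]
Again the failure probability tends to one.

\subsection{The Dependence of the Constant on $p$}

Keep the channel of Section~\ref{ssec:noise}, let $\sigma=0$, and allow any key
with two blocks of length $d$. The hypotheses of Theorem~\ref{thm:main} now
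involve neither the key nor $p$. Take any $L$ satisfying~\eqref{eq:L}, and set
$p=\frac1{4L}$. With probability at least $\frac12$, every snapshot is zero.
For one of any two distinct keys, Eve therefore fails with probability at least
$\frac14$. A valid constant must satisfy $C\geq L/4=\frac1{16p}$, which is
unbounded.

\section{Conclusions and Future Work}\label{sec:conclusion}

Conditioning on the active blocks reduces the analysis of the spectral attack to
one covariance identity, one Schur product inequality, and a scalar tail bound.
This proves the corrected guarantee of~\cite{FLM} at its original snapshot
threshold.

That threshold is not sharp. For fixed $r$, $p$, $\theta$, and
$\nu(\norm{\bM}_2+\sigma^2)^2$, the bound~\eqref{eq:failure} below already tends
to zero for $L$ of order $\sqrt n\log(n)$, whereas~\eqref{eq:L} requires $L$ of
order at least $n\log^4(n)$. Determining the optimal dependence of the key's
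lifespan on $n$, $r$, and $p$ is left for future work.

\appendices

\section{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

Let $\bs\in\{0,1\}^n$ indicate the entries that belong to active blocks. It has
mean $p\bm1$ and covariance $p(1-p)\bB$. Given $\bs$, the vector
$\bv=\bA^\sT\by$ is centered Gaussian with covariance
\[
  \bGamma=\bM\Diag(\bs)\bM+\sigma^2\bM.
\]
Centered jointly Gaussian variables satisfy
$\cov(v_i^2,v_j^2)=2\cov(v_i,v_j)^2$. Since $\bP\bm1=\diag(\bM^2)$, we obtain
\begin{equation}\label{eq:cond}
  \rE[\bz\mid\bs]=\overline{\bz}+\bP(\bs-p\bm1),\quad
  \cov(\bz\mid\bs)=2\bGamma^{\odot2}.
\end{equation}
Thus $\rE[\bz]=\overline{\bz}$, and the law of total covariance gives
\[
  \bSigma_\bz=p(1-p)\bP\bB\bP+2\rE[\bGamma^{\odot2}].
\]
Finally, $\rE[\bGamma]=p\bM^2+\sigma^2\bM$, and the entry $\bGamma(i,j)$ has
variance
\[
  p(1-p)\sum_{k\sim_\cB k'}m_{i,k}m_{j,k}m_{i,k'}m_{j,k'},
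\]
which is the entry $(i,j)$ of $p(1-p)(\bP^2+\bE_\cB)$. Adding the squared mean
to the variance yields~\eqref{eq:cov}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define
\[
  \bxi=\bP^{-1}(\bz-\overline{\bz}),\qquad
  \tau=\nu\left(\norm{\bM}_2+\sigma^2\right)^2,
\]
and let $\bxi_\ell$ be the copy of $\bxi$ computed from $\by_\ell$. We use two
lemmas, both proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Coordinate moments]\label{lem:moment}
Under~\eqref{eq:cohP}, we have $(\rE[\xi_i^8])^{1/8}\leq8\sqrt\tau$ for
every~$i$.
\end{lemma}

\begin{lemma}[Entrywise deviation]\label{lem:tail}
Let $n\geq4$, and let $\bzeta_1,\dots,\bzeta_L\in\bbR^n$ be i.i.d.\ vectors
whose coordinates have eighth moments at most one. For all $t>0$, the matrix
$\bW=\frac1L\sum_\ell\bzeta_\ell\bzeta_\ell^\sT-\rE[\bzeta_1\bzeta_1^\sT]$
satisfies
\[
  \bbP\{\norm{\bW}_{\max}>t\}\leq\frac1L
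  +2n^2\exp\left(-\frac{Lt^2}{9\sqrt n}\right).
\]
\end{lemma}

\paragraph{Entrywise accuracy suffices}
Suppose that $\norm{\tB-\rE[\tB]}_{\max}\leq\theta/r$. Then $\tB-\rE[\tB]$ has
spectral norm at most $\theta d$, and its columns have norm at most
$\theta\sqrt d$. By Corollary~\ref{cor:bias} and $\sqrt d\leq d/\sqrt2$, the
matrix $\bDelta=\tB-\bB$ satisfies
\begin{align*}
  \norm{\bDelta}_2&\leq\frac{d}{\sqrt2}\Big(\frac{\sqrt2}{8}-2\theta\Big)
   +\theta d\leq\frac d8,\\
  \norm{\bDelta\be_j}_2&\leq\sqrt d\Big(\frac{\sqrt2}{8}-2\theta\Big)
   +\theta\sqrt d\leq\frac{\sqrt{2d}}{8}.
\end{align*}
So $\hB=\cB$ by Proposition~\ref{prop:cluster}.

\paragraph{The failure probability}
By Lemma~\ref{lem:moment}, Lemma~\ref{lem:tail} applies to
$\bzeta_\ell=\bxi_\ell/(8\sqrt\tau)$. For these vectors,
$\tB-\rE[\tB]=\frac{64\tau}{p(1-p)}\bW$. As $p\leq\frac12$, we conclude that for
every $L$,
\begin{equation}\label{eq:failure}
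  \bbP\{\hB\neq\cB\}\leq\frac1L+2n^2e^{-Lt^2/(9\sqrt n)},\quad
  t=\frac{p\theta}{128r\tau}.
\end{equation}

\paragraph{Inserting the threshold}
By~\eqref{eq:cohA}, the trace of $\bM$ is at most $m\norm{\bM}_2\leq n\mu^2$.
Some diagonal entry of $\bP$ is therefore at most $\mu^4$, and~\eqref{eq:cohP}
gives $\nu\mu^4\geq1$. Using~\eqref{eq:cohA} again,
\[
  \tau\leq\nu\frac{n^2}{m^2}(\mu^2+\sigma^2)^2
  \leq2\nu^2\mu^8\frac{n^2}{m^2}\Big(1+\frac{\sigma^4}{\mu^4}\Big).
\]
Since $\beta n/m=1/p\geq2$ and $\log(n)\geq1$, the last factor
in~\eqref{eq:L} is at least $(1+\sigma^4/\mu^4)/\log(n)$. With
$h=\log(n)\log(L)$, condition~\eqref{eq:L} thus implies
$\theta\sqrt L\geq\tau h\sqrt d/2$, that is,
\[
  \frac{Lt^2}{9\sqrt n}\geq\kappa h^2,\qquad
  \kappa=\frac{p^2\sqrt n}{9\cdot2^{16}r^3}.
\]
We may assume $L\geq3$, because $C>3$. Then $n^2L\leq e^{3h}$,
and~\eqref{eq:failure} gives
\[
  L\,\bbP\{\hB\neq\cB\}\leq1+2e^{3h-\kappa h^2}\leq1+2e^{9/(4\kappa)}<C.
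\]
This proves the theorem. \qed

Lemma~\ref{lem:tail} serves only to make $C$ uniform. If $C$ is allowed to
depend on all the model parameters, it can be replaced by Chebyshev's
inequality, $\bbP\{\norm{\bW}_{\max}>t\}\leq n^2/(Lt^2)$, and the last step is
unnecessary.

\section{Proofs of the Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

Let $a=\norm{\bM}_2+\sigma^2$. For every $\bs$, we have
$\bm0\preceq\bGamma\preceq\bM^2+\sigma^2\bM\preceq a\bM$. The Schur product
theorem gives
\begin{equation}\label{eq:schur}
  a^2\bP-\bGamma^{\odot2}=(a\bM-\bGamma)\odot(a\bM+\bGamma)\succeq\bm0.
\end{equation}
Together with~\eqref{eq:cond} and~\eqref{eq:cohP}, this shows that
\[
  \rE[\bxi\mid\bs]=\bs-p\bm1,\quad
  \cov(\bxi\mid\bs)\preceq2a^2\bP^{-1}\preceq2\tau\bI_n.
\]
Given $\bs$, the variable $Q=\xi_i-(s_i-p)$ is a quadratic form in a centered
Gaussian vector, minus its mean. After diagonalization it has the law of
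$\sum_k\lambda_k(g_k^2-1)$, with independent standard Gaussians $g_k$. The
variance bound reads $\sum_k\lambda_k^2\leq\tau$.

For $j\geq2$, the $j$th cumulant of $Q$ is
$2^{j-1}(j-1)!\sum_k\lambda_k^j$. Its modulus is at most the $j$th cumulant of
$\sqrt\tau(g_1^2-1)$. Moments are polynomials in the cumulants with non-negative
coefficients, so
\[
  \rE[Q^8\mid\bs]\leq\tau^4\,\rE[(g_1^2-1)^8]\leq\tau^4(1+15!!)\leq7^8\tau^4.
\]
Finally, $|s_i-p|\leq1\leq\sqrt\tau$, since $\tau\geq\nu\bP(1,1)\geq1$.
Minkowski's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

For each $i$, the sum $\sum_\ell\zeta_{\ell,i}^4$ has mean and variance at most
$L$. By Chebyshev's inequality and a union bound, the event $\Omega$ that all
$n$ of these sums are at most $(1+\sqrt n)L$ has probability at least $1-1/L$.

Fix $i$ and $j$, and let
$X_\ell=\zeta_{\ell,i}\zeta_{\ell,j}-\rE[\zeta_{\ell,i}\zeta_{\ell,j}]$. Then
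$\rE[X_\ell^2]\leq1$ and $X_\ell^2\leq\zeta_{\ell,i}^4+\zeta_{\ell,j}^4+2$. On
$\Omega$, we therefore have
\[
  V:=\sum_\ell\left(X_\ell^2+\rE[X_\ell^2]\right)
  \leq(5+2\sqrt n)L\leq\tfrac92\sqrt nL=:v.
\]
The remaining step is the inequality of~\cite[Theorem~2.1]{BT}. From
$\cosh(x)\leq e^{x^2/2}$ we get, for all real $x$,
\[
  e^{x-x^2/2}\leq2-e^{-x-x^2/2}\leq1+x+x^2/2.
\]
Taking $x=\lambda X_\ell$ and using independence yields
\[
  \rE\Big[\exp\Big(\lambda\sum_\ell X_\ell-\frac{\lambda^2}{2}V\Big)\Big]\leq1,
  \qquad\lambda\in\bbR.
\]
Markov's inequality with $\lambda=\pm Lt/v$ now gives
\[
  \bbP\big(\{|\bW(i,j)|>t\}\cap\Omega\big)\leq2e^{-L^2t^2/(2v)}
  =2e^{-Lt^2/(9\sqrt n)}.
\]
Summing over the $n^2$ pairs $(i,j)$ and adding $\bbP(\Omega^c)$ proves the
lemma. \qed

\end{document}
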